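# Identifiable birth–death models for clades that share a rough, unobserved environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timetree of living species does not determine time-varying speciation and extinction rates. Existing remedies restrict the shape of the rates or require data beyond branching times. We study models in which each rate is an unknown, twice continuously differentiable function of time multiplied by an unknown smooth function of $d$ environmental variables. The variables are assumed to fluctuate roughly, as Brownian paths do. Given the sampling fractions and explicit nondegeneracy conditions, we prove that one clade identifies both of its rates if the environment is recorded. If only the number $d$ is known, then $d+1$ clades sharing the environment identify all of their rates, while $d$ clades never do. Under uniform versions of these assumptions, the rates can be estimated with polynomially small error. We also find the exact minimax exponent for log-linear responses to one recorded Brownian variable that affects extinction. It approaches the parametric value $1/2$ as the functions of time become smoother.

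identifiability | birth–death models | environment-dependent diversification | rough paths

**Significance.** Very different histories of speciation and extinction can explain one phylogeny equally well. However, contemporaneous clades experience many of the same environmental changes. We give conditions under which their differing responses to those changes determine every clade's history, without fossils, an environmental record, or a parametric form for the rates.

---

Phylogenetic birth–death (BD) models (1) are used to ask how speciation and extinction have changed, and why. A common approach relates the two rates to a variable such as temperature or sea level (2, 3). Louca and Pennell (4) (hereafter LP) put this program in doubt. Extending earlier observations (5, 6), they showed that every smooth history is congruent to infinitely many others, all giving the same distribution of extant timetrees.

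The positive results obtained since then are mainly of two kinds. The first restricts the shape of the rates. Legried and Terhorst proved identifiability for piecewise constant rates (7), and later for piecewise polynomial rates (8); see ref. 9 for a discussion of such restrictions. The second adds data, such as sampled ancestors (10) or counts of hidden birth events (11). To our knowledge, no previous theorem identifies the rates from branching times alone while leaving an arbitrary smooth function of time in each.

Legried and Terhorst (7) considered whether their result was due to the irregularity of step functions, and suggested that low complexity was the real cause. We show that irregularity can by itself produce identifiability, in a class that is infinite dimensional. The irregularity comes from the environment, and our main result is that the environment need not be observed. Two clades responding differently to one rough variable can determine all four of their rate functions.

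The product form of our rates is that of Cox (12), and our use of covariates has a precedent in the theory of competing risks (13). The notion of roughness, and the principle that a rough path separates the terms of an equation, are due to Hairer and Pillai (14) and Friz and Shekhar (15).

## 1. Preliminaries

Time runs backward from the present, and we study the window $[0,1]$. A BD model consists of positive continuous rates $\lambda,\mu$ and a sampling fraction $\rho\in(0,1]$. Define

$$Y(t)=\log(\rho\lambda(t))+\int_0^t(\lambda-\mu),\qquad F(t)=1+\int_0^t e^{Y}.\tag{1}$$

The data are the part of the extant timetree that lies in the window. Suppose the tree has $N$ lineages at time $1$. Then they generate independent pure-birth trees, whose rate is the pulled rate $\lambda_p=F'/F$ (1, 4). When $N=1$, time $1$ may be taken as the origin. We do not condition on the number of tips.

Each of the $N$ subtrees has a geometric number of branching times. Given that number, the unordered times are independent with density proportional to $F'/F^2$ (6). A subtree has on average $n(t)=F(1)/F(t)$ lineages at time $t$, and its branching times have intensity $p=-n'$. Therefore

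$$Y=\log\big(n(0)\,p/n^2\big).\tag{2}$$

Thus $Y$ and the law of the data determine each other. Models with the same $Y$ are called congruent.

When there are several clades, they evolve independently given their rates. A star marks a competing model, and $\Delta$ denotes a starred quantity minus its unstarred counterpart. Sampling fractions are fixed and known unless we say otherwise. Unlabeled function norms are supremum norms.

**Definition 1 (identifiability):** A model $\theta$ is identifiable in a class if every member of the class that is congruent to $\theta$ in each clade has the same speciation and extinction rates as $\theta$.

## 2. Results

### A. The Congruence Equation.

Subtracting two copies of Eq. **1** gives the following form of LP's criterion, which does not require differentiable rates.

**Theorem (LP).** *Two BD models are congruent if and only if $c=\log(\lambda^*/\lambda)$ is continuously differentiable, $c(0)=\log(\rho/\rho^*)$, and*

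$$c'+\lambda(e^c-1)=\mu^*-\mu.\tag{3}$$

### B. A Recorded Environment.

**Definition 2:** An environment is a continuous path $X:[0,1]\to\mathbb R^d$. A BD model is driven by $X$ if

$$\lambda(t)=\ell(t)f(X(t)),\qquad \mu(t)=m(t)g(X(t)),$$

where the *baselines* $\ell,m\in C^2[0,1]$ and the *responses* $f,g\in C^\infty(\mathbb R^d)$ are positive. For a given $X$, let $\mathcal R_X$ be the class of all such models.

Taking $f=g=1$ shows that $\mathcal R_X$ contains every pair of positive $C^2$ rates. A random environment is treated by conditioning on its path.

**Definition 3 (roughness; cf. ref. 14):** The path $X$ is rough if there are $C>0$ and $0<\beta<2\alpha\le1$ such that $X$ is $\alpha$-Hölder and

$$\max_{t,t'\in I}|v\cdot(X(t)-X(t'))|\ge |I|^\beta/C$$

for every interval $I\subset[0,1]$ and every unit vector $v$.

Brownian and fractional Brownian paths are almost surely rough in every dimension (*Lemma 11*). Adding a Lipschitz trend preserves roughness. Throughout, intervals have positive length.

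We need the two responses of a clade to differ:

**(A)** There is no real $z$ for which $f(X(t))-zg(X(t))$ is constant on an interval.

**Theorem 4.** *If $X$ is rough and $\theta\in\mathcal R_X$ satisfies (A), then $\theta$ is identifiable in $\mathcal R_X$. Its factors $\ell$, $m$, $f(X)$ and $g(X)$ are determined up to multiplicative constants.*

*Conversely, $\theta$ is unidentifiable if $X$ is $C^2$ on some interval, or if $f(X)$ is an affine function of $g(X)$ on all of $[0,1]$.*

For example, take any two positive $C^2$ rates and multiply them by $e^{aX}$ and $e^{bX}$, where $X$ is a rough scalar path and $a\notin\{0,b\}$. The resulting model is identifiable, however small $a$ and $b$ are. For rough $X$ and real-analytic responses, *Lemma 10* shows that (A) fails only if $f$ is an affine function of $g$. In that setting (A) is necessary and sufficient.

### C. An Unobserved Environment.

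Now let $J$ clades be driven by the same $X$, each with its own $\ell_j,m_j,f_j,g_j$. Put

$$\varphi=(\log f_1,\dots,\log f_J):\mathbb R^d\to\mathbb R^J.$$

Let $\mathcal H_{J,d}$ be the class of all such models in which $D\varphi(X(t))$ has full rank $\min(J,d)$ for all $t$. The path $X$ is now one of the unknowns. A competing model may use any continuous path, rough or not.

We also need the clades to differ from one another:

**(B)** at time $t$: With derivatives evaluated at $X(t)$, no nonzero $u\in\mathbb R^d$ satisfies $D^2\varphi[u,w]\in\operatorname{im}D\varphi$ for all $w\in\mathbb R^d$.

For $J=d+1$, this says that the hypersurface parameterized by $\varphi$ has nonzero Gauss curvature. For two clades and one variable, it reads $\varphi_1'\varphi_2''\neq\varphi_1''\varphi_2'$.

Our main result is the following.

**Theorem 5.** *Let $\theta\in\mathcal H_{J,d}$.*

1) *Suppose that $J\ge d+1$, that $X$ is rough, that each clade satisfies (A), and that (B) holds at a dense set of times. Then $\theta$ is identifiable in $\mathcal H_{J,d}$. The factors $\ell_j$, $m_j$, $f_j(X)$ and $g_j(X)$ are determined up to multiplicative constants.*
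2) *If $J\le d$, then $\theta$ is unidentifiable in $\mathcal H_{J,d}$.*

The hypotheses of part 1 concern only the true model. They hold, for instance, with $f_1=e^x$, $f_2=1+e^x$, $g_1=g_2=e^{-x}$, any rough scalar $X$, and any four baselines.

**Sketch of proof.** A smooth relation that holds along a rough path can be differentiated in $t$ and $x$ separately (*Lemma 10*). Congruence says that the true surface $\varphi$, translated by a differentiable vector $\xi(t)$, meets the competing surface $\varphi^*$ along the path. Differentiating twice shows that $\xi'$ must be a direction in which the surface is flat, so (B) forces $\xi'=0$ (*Proposition 12*). The competing environment is then locally a smooth function of the true one. A second use of the lemma, now on Eq. **3**, separates speciation from extinction (*Proposition 13*). ■

Even constant rates are unidentifiable when $\rho$ is unknown (16). In our classes, variation in the baselines can remove this ambiguity.

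**Corollary 6.** *Add to the identifiability hypotheses of Theorem 4 or Theorem 5 that, in each clade, $g(X)$ is constant on no interval and $(m/\ell)'$ is not a linear combination of $m$ and $m^2/\ell$. Then the conclusions hold with unknown sampling fractions, and these are identified too.*

Log-linear responses violate (B). Since they are common in applications, we treat them separately.

**Proposition 7.** *Consider the subclass of $\mathcal H_{J,d}$ with $f_j(x)=e^{a_j\cdot x}$ and $g_j(x)=e^{b_j\cdot x}$. Suppose that $X$ is rough, that the $2J+1$ vectors $0,a_j,b_j$ are distinct, and that each $a_j$ is a linear combination of the other $a_i$. Then the model is identifiable in this subclass, even with unknown sampling fractions.*

### D. Rates of Convergence.

Suppose each clade has $N$ lineages at time $1$, and let $N\to\infty$. Call a set of models *bounded* if the following hold uniformly over it:

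- The log-baselines are bounded in $C^3$, and the environments are bounded in some Hölder norm.
- The log-responses and each of their derivatives are bounded on each compact set.
- For subsets of $\mathcal H_{J,d}$, the least singular value of $D\varphi(X(t))$ is bounded away from zero.

The uniform version of (A) is

**(A+)** $\displaystyle\inf_{t\in[0,1],\,z\in\mathbb R}\big(|\nabla(f-zg)|+|\nabla^2(f-zg)|\big)(X(t))>0.$

**Theorem 8.** *For each bounded $\mathcal K\subset\mathcal H_{J,d}$ with $J\geq d+1$, there is an estimator with the following property. If $\theta\in\mathcal K$ has a rough environment, satisfies (A+) in each clade, and satisfies (B) at every time, then for some $\gamma>0$,*

$$\max_j\big(\|\hat\lambda_j-\lambda_j\|+\|\hat\mu_j-\mu_j\|\big)=O_P(N^{-\gamma}).$$

*The same holds for bounded subsets of $\mathcal R_X$, without (B).*

The exponent obtained in *Theorem 8* is not claimed to be optimal. For a recorded variable with log-linear responses, we can find the optimal one. Fix an integer $s\ge2$ and $M>1$. Let $\Theta_s$ consist of the models $\lambda=\ell e^{aX}$, $\mu=me^{bX}$ with

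$$\|\log\ell\|_{C^s}\le M,\quad\|\log m\|_{C^s}\le M,\quad |a|\le M,\quad 1/M\le|b|\le M.$$

All of $\ell,m,a,b$ are unknown.

**Theorem 9.** *Let $X$ be a recorded scalar fractional Brownian path with Hurst index $H\in[1/2,1)$. For almost every $X$,*

$$\inf_{\hat\lambda,\hat\mu}\ \sup_{\Theta_s}\ \mathbb E\big(\|\hat\lambda-\lambda\|+\|\hat\mu-\mu\|\big)=N^{-\gamma_s+o(1)},\qquad \gamma_s=\frac{(s-H)(s-1-H)}{2s^2}.$$

For Brownian motion, $\gamma_2=3/32$ and $\gamma_4=35/128$. In all cases $\gamma_s\to1/2$ as $s\to\infty$.

## 3. Discussion

Each clade in our models still has an infinite congruence class. *Theorem 5* says that only one choice of representatives is compatible with a common $d$-dimensional environment. Analyzing clades jointly can therefore answer questions that no amount of data from one of them can answer. Likewise, *Theorem 4* shows that the effect of a recorded variable on extinction can be separated from its effect on speciation, even when both rates have unknown smooth trends.

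The structural assumptions cannot simply be dropped. If the rates are arbitrary smooth functions of $(t,x)$, Eq. **3** gives a congruent model for every small smooth $c$ with $c(0)=0$. If the baselines are only $C^1$, one can perturb $m$, solve Eq. **3**, and absorb $e^c$ into $\ell$. Rough noise that affects speciation in just one clade counts as a further environmental variable. If every clade has its own such noise, part 2 of *Theorem 5* applies.

The information we use lies in fine variation of the branching times, which we take to be dated exactly. Dating error will blur it, and our convergence rates are slow when the baselines have few derivatives. We have not shown that existing phylogenies are large or precise enough for accurate estimates. The effect of dating error and the optimal rate for an unobserved environment remain open.

## Appendix A. Two Lemmas on Rough Paths

Let $I$ be a compact interval and $U$ a closed ball containing $X(I)$. A function $G$ on $I\times U$ is *regular* if $\partial_x^\nu G$ exists and is $C^1$ in $(t,x)$ for every multi-index $\nu$, including $\nu=0$. "Along the path" means at the points $(t,X(t))$, $t\in I$. The first step of the next proof is the argument of refs. 14 and 15.

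**Lemma 10.** *Let $X$ be rough and $G$ regular.*

a) *If $G$ vanishes along the path, so do all $\partial_x^\nu G$ and $\partial_t\partial_x^\nu G$.*

b) *If $\nabla_xG$ vanishes along the path, then $\frac{d}{dt}G(t,X(t))=\partial_tG(t,X(t))$.*

c) *Let $G$ range over a family in which $|I|$ is bounded below, each $\partial_x^\nu G$ is bounded, and each $\partial_t\partial_x^\nu G$ is bounded in a fixed Hölder norm. If $|G|\le\epsilon\le1$ along the path, then each derivative in (a) is $O(\epsilon^\gamma)$ along the path, for some $\gamma>0$ depending on $\nu$.*

*Proof:* Fix $t_0\in I$ and put $x_0=X(t_0)$. By Taylor's theorem,

$$G(t,X(t))-G(t_0,x_0)=\nabla_xG(t_0,x_0)\cdot(X(t)-x_0)+O(|t-t_0|^{2\alpha}).$$

Suppose $|G|\le\epsilon$ along the path. Take the oscillation of both sides over a subinterval of length $h$ containing $t_0$. Roughness gives

$$|\nabla_xG(t_0,x_0)|\le C(\epsilon h^{-\beta}+h^{2\alpha-\beta}).$$

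If $\epsilon=0$, let $h\to0$. For small $\epsilon>0$, take $h=\epsilon^{1/(2\alpha)}$. Iterating proves the claims of (a) and (c) about $\partial_x^\nu G$.

Next choose an integer $k$ with $k\alpha\ge2$. Let $\epsilon_1$ bound the spatial derivatives of orders $1,\dots,k-1$ along the path. Adding and subtracting $G(t_0,X(t))$ gives

$$G(t,X(t))-G(t_0,x_0)=(t-t_0)\big(\partial_tG(t_0,x_0)+o(1)\big)+O(\epsilon_1+|t-t_0|^2).$$

In (b), the first paragraph applied to $\nabla_xG$ gives $\epsilon_1=0$, and the claim follows. Applying (b) to each $\partial_x^\nu G$ completes (a). In (c), the $o(1)$ is bounded by a constant times a positive power of $|t-t_0|$. Taking $|t-t_0|=(\epsilon+\epsilon_1)^{1/2}$ bounds $\partial_tG$, and the same argument applies to each $\partial_x^\nu G$. ■

For a dyadic interval $I=[t_0,t_0+h]$, write

$$X_I(u)=h^{-H}\big(X(t_0+hu)-X(t_0)\big),\qquad 0\le u\le1.$$

Let $C_0$ be the space of continuous paths $[0,1]\to\mathbb R^d$ that start at zero.

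**Lemma 11.** *Let $X$ have $d$ independent fractional Brownian coordinates of index $H\in(0,1)$. Let $A_1,\dots,A_k:C_0\to L^2[0,1]$ be bounded linear maps such that $A_v=\sum v_iA_i$ has infinite rank for every $v\ne0$. Almost surely, uniformly over dyadic intervals of length $h\to0$,*

$$\|X_I\|\le h^{-o(1)},\qquad \min_{|v|=1}\|A_vX_I\|_2\ge h^{o(1)}.$$

*In particular, $X$ is almost surely rough.*

*Proof:* Each $X_I$ has the law of $X$, which has full support in $C_0$. Hence the Gaussian vector $A_vX$ has infinitely many positive covariance eigenvalues. These depend continuously on $v$. Projecting onto the first $K$ eigenvectors gives

$$\mathbb P(\|A_vX\|_2\le\epsilon)\le C_K\epsilon^K$$

for every $K$, uniformly over unit vectors $v$.

Take an $\epsilon^2$-net of the unit sphere with $O(\epsilon^{-2k})$ points. If $\|X\|\le1/\epsilon$ and $\min_v\|A_vX\|_2\le\epsilon$, then some net point has $\|A_vX\|_2\le C\epsilon$. Also $\|X\|$ has Gaussian tails. So the probability that $\|X\|>1/\epsilon$ or $\min_v\|A_vX\|_2\le\epsilon$ decays faster than every power of $\epsilon$. Set $\epsilon=h^\eta$ and apply Borel–Cantelli over dyadic intervals, for each rational $\eta>0$.

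For the last claim, let the $A_i$ be the coordinate maps. Then $v\cdot X$ oscillates by at least $h^{H+o(1)}$ on every interval of length $h$. Since $X$ is Hölder of every order below $H$, we may choose $\alpha<H$ and $\beta$ with $H<\beta<2\alpha\le1$. ■

## Appendix B. Proofs of the Identifiability Results

Let $\theta^*$ be congruent to $\theta$, and put $\xi_j=c_j-\log(\ell_j^*/\ell_j)$. Then $\xi$ is $C^1$, and

$$\varphi^*(X^*(t))=\varphi(X(t))+\xi(t).\tag{4}$$

In the recorded case, $J=1$ and $X^*=X$.

**Proposition 12.** *Under the identifiability hypotheses of Theorem 4 or Theorem 5, $\xi$ is constant. Near each time, $g_j^*(X^*(t))=\tilde g_j(X(t))$ for a smooth, locally defined function $\tilde g_j$.*

*Proof:* In the recorded case, apply *Lemma 10a* to $\varphi^*(x)-\varphi(x)-\xi(t)$, and take $\tilde g=g^*$.

In the unobserved case, fix $t_0$. Choose a coordinate projection $P:\mathbb R^J\to\mathbb R^d$ such that $P\circ\varphi^*$ is a local diffeomorphism at $X^*(t_0)$. Near $\varphi^*(X^*(t_0))$, define

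$$\pi=(P\circ\varphi^*)^{-1}\circ P,\qquad \Psi(y)=y-\varphi^*(\pi(y)).$$

By Eq. **4** and the continuity of $X^*$, we have $X^*(t)=\pi(\varphi(X(t))+\xi(t))$ near $t_0$. So the regular function $\Psi(\varphi(x)+\xi(t))$ vanishes along the path there. *Lemma 10a* gives, for all $u,w\in\mathbb R^d$,

$$D\Psi\,D\varphi=0,\qquad D\Psi\,\xi'=0,\tag{5}$$

$$D^2\Psi[D\varphi\,u,D\varphi\,w]+D\Psi\,D^2\varphi[u,w]=0,\qquad D^2\Psi[\xi',D\varphi\,w]=0.\tag{6}$$

Since $D\Psi=\mathrm{Id}-D\varphi^*D\pi$, its kernel has dimension at most $d$. By Eq. **5**, the kernel equals $\operatorname{im}D\varphi$, and $\xi'=D\varphi\,u$ for some $u$. With this $u$, Eq. **6** gives $D\Psi\,D^2\varphi[u,w]=0$. That is, $D^2\varphi[u,w]\in\operatorname{im}D\varphi$ for all $w$.

Wherever (B) holds, we conclude that $u=0$ and $\xi'=0$. By continuity, $\xi'$ vanishes everywhere. Finally, take $\tilde g_j(x)=g_j^*(\pi(\varphi(x)+\xi))$. ■

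We now fix a clade and drop its index. Since $\xi$ is constant, $c$ is $C^2$. So are

$$q=\ell(e^c-1)/m^*,\qquad k=m/m^*.$$

**Proposition 13.** *Under the same hypotheses, $q$ is constant.*

*Proof:* After division by $m^*$, Eq. **3** says that the regular function

$$G(t,x)=c'(t)/m^*(t)+q(t)f(x)+k(t)g(x)-\tilde g(x)\tag{7}$$

vanishes along the path near each time. By *Lemma 10a*, along the whole path,

$$(c'/m^*)'+q'f+k'g=0,\qquad q'\nabla f+k'\nabla g=0.\tag{8}$$

Suppose that $q'\neq0$ throughout an interval $I$. There $z=-k'/q'$ is $C^1$, and $\nabla f(x)-z(t)\nabla g(x)$ vanishes along the path. Another application of *Lemma 10a* gives $z'\nabla g(X)=0$.

If $\nabla g(X)$ vanishes on all of $I$, so does $\nabla f(X)$. Then $f(X)$ is constant on $I$ by *Lemma 10b*. Otherwise, $z$ is constant on a subinterval, and *Lemma 10b* makes $f(X)-zg(X)$ constant there. Both cases contradict (A). ■

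*Proof of identifiability in Theorems 4 and 5:* Since $\rho^*=\rho$, we have $c(0)=0$ and hence $q(0)=0$. So $q\equiv0$, $c\equiv0$ and $\lambda^*=\lambda$. Eq. **3** then gives $\mu^*=\mu$.

As for the factors, $\log(\ell^*/\ell)=-\xi$ is constant. Eq. **8** gives $k'g=0$, so $m^*/m$ is constant as well. ■

*Proof of the converse in Theorem 4:* Suppose $X$ is $C^2$ on an interval. Let $c\neq0$ be a small smooth function supported in its interior. Keep $f$ and $g$, and set

$$\ell^*=\ell e^c,\qquad m^*=m+\big(c'+\lambda(e^c-1)\big)/g(X).$$

This model lies in $\mathcal R_X$ and satisfies Eq. **3**.

Suppose instead that $f(X)=A+Bg(X)$. For small $\epsilon>0$, solve

$$c'+A\ell(e^c-1)=\epsilon m^*,\qquad m^*=m+B\ell(e^c-1),\qquad c(0)=0.$$

At $\epsilon=0$ the solution is zero. So for small $\epsilon$ it exists on $[0,1]$ and has $m^*>0$. With $\ell^*=\ell e^c$, $f^*=f$ and $g^*=g+\epsilon$, Eq. **3** holds, while $c'(0)\ne0$. ■

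*Proof of Theorem 5, part 2:* The matrix $D\varphi D\varphi^{\mathsf T}$ is invertible along the path. By the implicit function theorem and compactness, the equation

$$\varphi\big(x+D\varphi(x)^{\mathsf T}w\big)=\varphi(x)+c$$

has a unique small solution $w$ for $x$ near $X([0,1])$ and small $c\in\mathbb R^J$. This gives a smooth map $\Xi$ with $\varphi(\Xi(x,c))=\varphi(x)+c$ and $\Xi(x,0)=x$. For small $\epsilon>0$, solve

$$c_j'+\lambda_j(e^{c_j}-1)=(1+\epsilon)m_j\,g_j(\Xi(X,c))-\mu_j,\qquad c(0)=0.$$

As before, the solution exists on $[0,1]$. Replace $X$ by $\Xi(X,c)$ and each $m_j$ by $(1+\epsilon)m_j$. The new model lies in $\mathcal H_{J,d}$ and is congruent to $\theta$ by Eq. **3**. However, $\mu_j^*(0)=(1+\epsilon)\mu_j(0)$. ■

*Proof of Corollary 6:* *Propositions 12* and *13* did not use the value of $c(0)$. By *Lemma 10b*, $\nabla g(X)\ne0$ at a dense set of times. Eq. **8** then shows that $k$ and $c'/m^*$ are constant. Hence $e^c=1+Am/\ell$ and $c'=Bm$ for constants $A,B$. Differentiating gives

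$$A(m/\ell)'=Bm+ABm^2/\ell.$$

The hypothesis forces $A=0$. Thus $c\equiv0$ and $\rho^*=\rho$, and the previous conclusions apply. ■

*Proof of Proposition 7:* Let $\mathbf A$ have rows $a_j$. Its rows are dependent and it has full rank, so $J>d$. Eq. **4** reads $\mathbf A^*X^*=\mathbf AX+\xi$.

If $w^{\mathsf T}\mathbf A^*=0$, then *Lemma 10a* gives $w^{\mathsf T}\mathbf A=0$. So the two matrices have the same column space. After a linear change of $X^*$, we may assume $\mathbf A^*=\mathbf A$. Then $\zeta=X^*-X$ is $C^1$ and $\xi=\mathbf A\zeta$.

By hypothesis, there is a $w$ with $w^{\mathsf T}\mathbf A=0$ and no zero entry. Since $w\cdot\xi=0$, the function $w\cdot c$ is $C^2$. Therefore

$$w\cdot c'+\sum_jw_j\Big[\ell_j(e^{c_j}-1)e^{a_j\cdot x}+m_je^{b_j\cdot x}-m_j^*e^{b_j^*\cdot\zeta}e^{b_j^*\cdot x}\Big]$$

is regular. It vanishes along the path by Eq. **3**. By *Lemma 10a* and analyticity, it vanishes for all $x$.

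Distinct exponentials are linearly independent, so each $b_j$ must occur among the $b_i^*$. This accounts for all $J$ of the $b_i^*$, and none can equal an $a_j$. The coefficient of $e^{a_j\cdot x}$ is therefore $w_j\ell_j(e^{c_j}-1)$, and it must vanish. Thus $c_j\equiv0$ for every $j$, and Eq. **3** gives $\mu_j^*=\mu_j$. ■

## Appendix C. Proof of Theorem 8

### A. Estimating $Y$.

We say that an event has overwhelming probability if its failure probability is $O(N^{-K})$ for every $K$, uniformly over the models considered.

Let $\nu_N$ put mass $1/N$ at each branching time of one clade. Let $\psi$ be a fixed function with $|\psi|\le B$ that vanishes outside a set of measure $S\in[1/N,1]$. With overwhelming probability,

$$\Big|\int\psi\,d\nu_N-\int\psi p\Big|\le B(S/N)^{1/2}\log^2N.\tag{9}$$

Indeed, the total number of branching times is a sum of independent geometric variables. It lies within $\sqrt N\log N$ of its mean with overwhelming probability. Given this number, Bernstein's inequality applies to a sum with variance $O(NB^2S)$.

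Let $\tilde p$ be the histogram of $\nu_N$ with $\lceil\sqrt N\rceil$ equal bins, and let $\tilde n(t)=1+\nu_N([t,1])$. If $\omega$ is the modulus of continuity of $p$, then Eq. **9** and a union bound give

$$\|\tilde p-p\|\le\omega(N^{-1/2})+CN^{-1/4}\log^2N,\qquad\|\tilde n-n\|\le CN^{-1/2}\log^2N.\tag{10}$$

Substitute these estimates into Eq. **2** to obtain $\tilde Y$, defined arbitrarily if a bin is empty. Since $p$ is Hölder and bounded below, $\|\tilde Y-Y\|$ is polynomially small.

The estimator is any $\theta^*\in\mathcal K$ that minimizes $\max_j\|Y_j^*-\tilde Y_j\|$ to within $1/N$. Then $\epsilon=\max_j\|\Delta Y_j\|$ is polynomially small with overwhelming probability.

### B. Stability.

Write $U\approx V$ if $U-V=O(\epsilon^\gamma)$ for some $\gamma>0$, uniformly in time and in $\theta^*\in\mathcal K$. It remains to show that $\Delta\lambda_j\approx0$ and $\Delta\mu_j\approx0$. Define

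$$\xi_j(t)=\log\frac{\ell_j(t)}{\ell_j^*(t)}-\int_0^t(\Delta\lambda_j-\Delta\mu_j).$$

Then $\xi'$ is bounded in a Hölder norm, and Eq. **4** holds with error $\Delta Y$. In the recorded case, *Lemma 10c* gives $\xi'\approx0$ at once.

In the unobserved case, some $d\times d$ minor of $D\varphi^*(X^*(t_0))$ is bounded away from zero. So $\pi$ and $\Psi$ can be defined on a ball of fixed radius, with uniform bounds on each derivative. Equicontinuity supplies a time interval of fixed length on which they can be used. By *Lemma 10c*, Eqs. **5** and **6** hold with $\approx$ in place of equality, for bounded $u,w$.

The first of these relations says that $D\varphi\approx D\varphi^*(D\pi D\varphi)$. For small $\epsilon$, the square matrix $D\pi D\varphi$ therefore has a bounded inverse. Consequently, every bounded $y$ with $D\Psi\,y\approx0$ satisfies

$$y\approx D\varphi^*D\pi\,y\approx D\varphi\,(D\pi D\varphi)^{-1}D\pi\,y.$$

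Taking $y=\xi'$ gives $\xi'\approx D\varphi\,u$ with $u$ bounded. By Eq. **6**, we may then take $y=D^2\varphi[u,w]$ for unit vectors $w$. Condition (B) and compactness give

$$|u|\le C\max_{|w|=1}\operatorname{dist}\big(D^2\varphi[u,w],\operatorname{im}D\varphi\big)\approx0.$$

Thus $\xi'\approx0$. It follows that, locally, $g_j^*(X^*)\approx\tilde g_j(X)$ with $\tilde g_j(x)=g_j^*(\pi(\varphi(x)+\xi(0)))$.

In either case, fix a clade and put $\bar c=\log(\ell^*/\ell)+\xi(0)$. This function is bounded in $C^3$, and

$$\bar c(0)=0,\qquad\lambda^*\approx\lambda e^{\bar c},\qquad\bar c'+\Delta\lambda-\Delta\mu=-\xi'\approx0.$$

Define $q$ and $G$ as in Eq. **7**, using $\bar c$ in place of $c$. Then $G\approx0$ along the path. *Lemma 10c* gives

$$q'\nabla f+k'\nabla g\approx0,\qquad q'\nabla^2f+k'\nabla^2g\approx0.$$

By (A+), $q'\approx0$. Since $q(0)=0$, also $q\approx0$. From $e^{\bar c}=1+qm^*/\ell$ we obtain $\bar c\approx0$ and $\bar c'\approx0$. Hence $\Delta\lambda\approx0$ and $\Delta\mu\approx0$. ■

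## Appendix D. Proof of Theorem 9

Write $U\preceq V$ if $|U|\le N^{o(1)}V$ uniformly over $\Theta_s$. The factor may depend on $X$. Put $r=s-1-H$ and

$$h=N^{-1/(2s)},\quad L=h^{r/s},\quad\delta=L^{s-H}=N^{-\gamma_s},\quad h_1=\delta^{1/r},\quad L_1=\delta^{1/s}.$$

Round the four lengths to powers of two, which affects only constants. Note that $h^r=L^s\le\delta$. Each of $h/L$, $L/L_1$ and $h_1/L_1$ decays like a power of $N$.

The upper bound works through the environmental sensitivity of net diversification,

$$\kappa=a\lambda-b\mu.$$

### A. Linear Functionals of $Y$.

Compute $\tilde p$ and $\tilde Y$ from half of the subtrees. Let $\nu$ be the normalized branching measure of the other half, and define the signed measure

$$\hat Y(dt)=(\tilde Y(t)-1)\,dt+\nu(dt)/\tilde p(t).$$

Because $H\ge1/2$, Eq. **10** gives $\|\tilde p-p\|\preceq N^{-1/4}$. Hence $p/\tilde p-1-\log(p/\tilde p)\preceq N^{-1/2}$. It follows that $\hat Y-Y\,dt$ equals $(\nu-p\,dt)/\tilde p$ plus a measure with density $\preceq N^{-1/2}$.

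Apply Eq. **9** conditionally on the first half. For $\psi,B,S$ as in that equation, with overwhelming probability,

$$\int\psi\,d\hat Y-\int\psi Y\preceq B(S/N)^{1/2}.\tag{11}$$

### B. Kernels Adapted to the Environment.

Let $\sigma$ be one of the four lengths, and let $I=[t_0,t_0+\sigma]$ be dyadic. Consider the following functions on $[0,1]$:

$$1,u,\dots,u^s,\qquad X_I(u),\qquad Z_j(u)=\int_0^uv^jX_I(v)\,dv\quad(0\le j<s).$$

For a constant $z$ and a polynomial $Q$, not both zero, the map $x\mapsto zx+\int_0^{\cdot}Qx$ is injective on $C_0$. It still has infinite rank after polynomials of degree at most $s$ are projected out. By *Lemma 11*, the Gram matrix of the displayed functions has an inverse of norm $\preceq1$. Their dual basis, which we mark with a dagger, therefore has supremum norms $\preceq1$.

For $t=t_0+\sigma u$ and $t'=t_0+\sigma u'$ in $I$, put

$$\chi_I(t)=\sigma^{-1-H}X_I^\dagger(u),\qquad K_\sigma(t,t')=\sigma^{-2-H}\sum_{j<s}u^jZ_j^\dagger(u').$$

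Set $\chi_I=0$ outside $I$, and set $K_\sigma(t,t')=0$ when $t,t'$ lie in different dyadic intervals. Then $\chi_I$ annihilates polynomials of degree at most $s$, and $\int\chi_IX=1$.

Also let $P_\sigma(t,t')$ be the kernel of orthogonal projection onto polynomials of degree less than $s$ on each dyadic interval. It satisfies $|P_\sigma|\le C/\sigma$.

For two models in $\Theta_s$, define

$$D=|\Delta a|+|\Delta b|+\|\Delta\ell\|+\|\Delta m\|,\qquad R(t,x)=\Delta\big[\ell(t)e^{ax}-m(t)e^{bx}\big].$$

The spatial derivatives of $R$ are $O(D)$ on the range of $X$, and $\Delta\kappa(t)=\partial_xR(t,X(t))$.

**Lemma 14.** *Uniformly in $t$,*

$$\int K_\sigma(t,t')\Delta Y(t')\,dt'-\Delta\kappa(t)\preceq\sigma^r+D\sigma^H.$$

*Proof:* We have $\Delta Y(t)=\Delta\log\ell(t)+X(t)\Delta a+\int_0^tR(v,X(v))\,dv$. On $I$, expand $R$ to first order in $x$ about $x_0=X(t_0)$. Then replace $\Delta\log\ell$, $R(\cdot,x_0)$ and $\partial_xR(\cdot,x_0)$ by their Taylor polynomials of degree $s-1$. Call the last of these $Q$. Up to an error $\preceq\sigma^s+D\sigma^{1+2H}$,

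$$\Delta Y(t)=(\text{polynomial of degree}\le s)+(X(t)-x_0)\Delta a+\int_{t_0}^tQ(v)(X(v)-x_0)\,dv.$$

The kernel annihilates the first two terms and maps the third to $Q(t)$. Its $L^1$ norm is $\preceq\sigma^{-1-H}$. Finally, $Q(t)-\Delta\kappa(t)\preceq\sigma^s+D\sigma^H$. ■

### C. The Upper Bound.

Let $t_*$ be a small dyadic constant, chosen below. We use the test functions $P_h(t,\cdot)$, $\chi_{[0,h]}$ and $\int w(v)K_\sigma(v,\cdot)\,dv$. Here $(w,\sigma)$ is one of

$$\big(\mathbf 1_{[0,t]},\,h\big),\qquad\Big(\frac L{t_*}e^{-zX}\sum_{I\subset[0,t_*],\,|I|=L}\chi_I,\ h\Big),\qquad\big(e^{-zX}P_{L_1}(t,\cdot),\,h_1\big),\tag{12}$$

with $t\in[0,1]$ and $|z|\le M$. These families have $N^{-2}$-nets in $L^1$ of size polynomial in $N$.

The estimator is any $\theta^*\in\Theta_s$ for which Eq. **11**, with $Y^*$ in place of $Y$, holds at every net point. If there is none, it is a fixed member of $\Theta_s$. The true model qualifies with overwhelming probability, and we work on that event. Since $\Delta Y$ is bounded, every test function then satisfies

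$$\int\psi\,\Delta Y\preceq B(S/N)^{1/2}.$$

Suppose a weight in Eq. **12** is bounded by $B$ and supported on dyadic $\sigma$-intervals of total length $S$. Its test function is $\preceq B\sigma^{-1-H}$, so *Lemma 14* gives

$$\int w\,\Delta\kappa\preceq BS(\sigma^r+D\sigma^H)+B\sigma^{-1-H}(S/N)^{1/2}.\tag{13}$$

Let $\mathcal E$ denote any quantity bounded in absolute value by $N^{o(1)}\delta+o(1)D$. We show that $D\le\mathcal E$.

*Step 1: speciation.* Testing against $P_h(t,\cdot)$ and $\chi_{[0,h]}$, respectively, gives

$$\|\Delta Y\|\preceq h^{s-1/2}+Dh^H,\qquad\Delta a\preceq h^{s-1/2-H}+Dh^{1-H}.$$

The first weight in Eq. **12** gives $\int_0^t\Delta\kappa\preceq h^r+Dh^H$. All three bounds are of the form $\mathcal E$. With $c=\log(\lambda^*/\lambda)$, we have

$$c(t)=\Delta Y(t)-\int_0^t(\Delta\lambda-\Delta\mu),\qquad b^*\Delta\mu=a^*\Delta\lambda+\lambda\Delta a-\mu\Delta b-\Delta\kappa.$$

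Also $|\Delta\lambda|\le C|c|$ and $|b^*|\ge1/M$. Gronwall's inequality yields $|c(t)|\le Ct|\Delta b|+\mathcal E$. Since $\Delta\log\ell=c-X\Delta a$,

$$|\Delta\ell(t)|\le Ct|\Delta b|+\mathcal E.\tag{14}$$

*Step 2: the extinction response.* Put $G(t,x)=e^{-b^*x}\partial_xR(t,x)$, so that $G(t,X(t))=e^{-b^*X(t)}\Delta\kappa(t)$. Direct differentiation gives

$$\partial_xG=-b\,\Delta b\,m(t)e^{-x\Delta b}+O(|\Delta a|+|\Delta\ell(t)|).\tag{15}$$

Moreover, $\partial_x^2G=O(D)$ and $\partial_t\partial_xG=O(D+\|\Delta\ell'\|)$. Interpolating between the supremum and $C^s$ norms gives

$$\|\Delta\ell'\|\le C(D/L_1+L_1^{s-1})\le C(D+\delta)/L_1.$$

On a dyadic interval $I$ of length $L$ with left endpoint $t_0$, expand $G$ about $x=X(t_0)$. This yields

$$\int\chi_I(t)G(t,X(t))\,dt-\partial_xG(t_0,X(t_0))\preceq L^{s-H}+DL^H+(D+\delta)L/L_1,$$

which is of the form $\mathcal E$.

Average over $I\subset[0,t_*]$. By Eq. **13**, applied to the second weight with $z=b^*$, the average of the integrals is

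$$\preceq L^{-H}(h^r+Dh^H)=\delta+D(h/L)^H.$$

So the average of $\partial_xG(t_0,X(t_0))$ is $\mathcal E$. The leading term of Eq. **15** has constant sign and magnitude at least $|\Delta b|/C$. With Eq. **14**, we obtain

$$|\Delta b|\le Ct_*|\Delta b|+\mathcal E,$$

where $C$ does not depend on $t_*$. Choose $t_*\le1/(2C)$. Then $|\Delta b|\le\mathcal E$, and hence $\|\Delta\ell\|\le\mathcal E$.

*Step 3: the extinction baseline.* We now have $G(t,X(t))=-b^*\Delta m(t)+\mathcal E$. The kernel $P_{L_1}$ reproduces $\Delta m$ up to $O(L_1^s)=O(\delta)$. The third weight in Eq. **12** therefore gives

$$\|\Delta m\|\le\mathcal E+N^{o(1)}h_1^{-1-H}(NL_1)^{-1/2}.$$

Since $N^{-1/2}=\delta^{s^2/(r(s-H))}$, the last term is $\preceq\delta$ provided that

$$\frac{s^2}{r(s-H)}\ge\frac sr+\frac1{2s}.$$

This is equivalent to $2Hs^2\ge r(s-H)$, which holds because $H\ge1/2$.

Thus $D\le N^{o(1)}\delta+o(1)D$, so $D\preceq\delta$. The loss is $O(D)$ and is bounded on $\Theta_s$. This proves the upper bound on the risk.

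### D. The Lower Bound.

Fix $\eta>0$ and put $\epsilon=\delta N^{-\eta}$. Start from $\ell=m=1$, with any $|a|\le M$ and $1/M<|b|<M$. Set $a^*=a$ and $b^*=b+\epsilon$. We construct a congruent model with the same $\kappa$, and then smooth its baselines.

Extend $X$ by constants outside $[0,1]$. Let $\mathcal S_\sigma$ denote convolution at scale $\sigma$ with a smooth kernel on $[-1,1]$ that has integral one and vanishing moments of orders $1,\dots,s-1$.

Define $c_0$ and $\mu_0$ by

$$b^*\mu_0=b\mu+a\lambda(e^{c_0}-1),\qquad c_0'+\lambda(e^{c_0}-1)=\mu_0-\mu,\qquad c_0(0)=0.$$

Then $c_0$ and $c_0'$ are $O(\epsilon)$. Put $m_0=\mu_0e^{-b^*X}$. For every $\alpha<H$, the $\alpha$-Hölder norm of $m_0-1$ is $O(\epsilon)$. Hence $m^*=\mathcal S_Lm_0$ satisfies

$$\|m^*-m_0\|\preceq\epsilon L^H,\qquad\|m^*-1\|_{C^s}\preceq\epsilon L^{H-s}=N^{-\eta}.$$

Let $c$ solve $c'=\Phi(t,X(t),c)$ with $c(0)=0$, where

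$$\Phi(t,x,c)=m^*(t)e^{b^*x}-e^{bx}-e^{ax}(e^c-1).$$

By Eq. **3**, the rates $(\lambda e^c,m^*e^{b^*X})$ are congruent to the original ones. Gronwall's inequality gives $c-c_0\preceq\epsilon L^H$.

Along the path, $\partial_x\Phi$ would vanish if $(m^*,c)$ were replaced by $(m_0,c_0)$. So $\partial_x\Phi\preceq\epsilon L^H$ there. Also $\partial_x^2\Phi=O(\epsilon)$. For $|t-t_0|\le h$, it follows that

$$\Phi(t,X(t),c(t))-\Phi(t,X(t_0),c(t))\preceq\epsilon L^Hh^H=N^{-\eta}h^{s-1}.$$

On this interval, $c$ is therefore within $o(h^s)$ of the solution through $(t_0,c(t_0))$ of the equation with $x$ frozen at $X(t_0)$. That solution has $C^s$ norm $o(1)$, as one sees by differentiating its equation. These bounds are uniform in $t_0$, so

$$\|\mathcal S_hc-c\|=o(h^s),\qquad\|\mathcal S_hc\|_{C^s}=o(1).$$

Set $\ell^*=\exp(\mathcal S_hc)$. For large $N$, the model $(\ell^*,m^*,a,b^*)$ belongs to $\Theta_s$. It satisfies

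$$\|\Delta Y\|=o(h^s)=o(N^{-1/2}),\qquad\Delta\mu(0)=-\mu(0)\epsilon/b+o(\epsilon).$$

The Kullback–Leibler divergence between the two laws of the data is

$$N\int_0^1n\Big(\lambda_p\log\frac{\lambda_p}{\lambda_p^*}-\lambda_p+\lambda_p^*\Big)=O\big(N\|\Delta Y\|^2\big)=o(1).$$

By Le Cam's two-point method (17), the minimax risk is at least a constant times $\epsilon=N^{-\gamma_s-\eta}$. Since $\eta>0$ was arbitrary, *Theorem 9* follows. ■
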